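\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\intercal}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Man}{\mathcal{M}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\frob}[1]{\|#1\|_F}
\newcommand{\tti}[1]{\|#1\|_{2\to\infty}}

\title{\textbf{Recovering erased edge directions in dynamic multiplex networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

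\begin{abstract}
Interactions between nodes usually have an initiator, but network data often record only that a contact took place. We ask whether a directed dynamic multiplex random dot product graph can be estimated after the directions of all its edges have been erased. With one layer or one time point, the symmetrised edge probabilities never determine a model of dimension $d\ge2$. With $K\ge2$ layers and $T\ge2$ time points, we find a sharp threshold. If the latent positions are built from $r$ node features, such as $r$ communities, then the directed model is generically identifiable up to dimension $d=\{\delta+o(1)\}r$ and no further, where $\delta=(K+T-\sqrt{K^2+T^2})/2$ is the inradius of the right triangle with legs $K$ and $T$. Below the threshold, a spectral method applied to undirected edge counts satisfies the same two-to-infinity norm bound that is known for the doubly unfolded embedding of the directed network. Above the threshold, no estimator based on the binary undirected network is locally uniformly consistent under the stochastic blockmodel.
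\end{abstract}

\section{Introduction}

The dynamic multiplex random dot product graph (DMPRDPG) of \citet{Baum24} describes a directed network observed in several layers and at several times. It treats the two ends of an edge differently: the latent position of the sender depends on the layer, whereas that of the receiver depends on time. All the edge probabilities therefore fit into one low-rank matrix, whose factors can be estimated by doubly unfolded adjacency spectral embedding (DUASE).

Reversing every edge generally destroys this low-rank structure. The model thus prefers one orientation of the network, which suggests a question: \emph{if the directions of the edges are not recorded, can the model restore them?} The problem arises whenever a log lists the parties to a contact without saying who initiated it.

We show that the answer is positive up to an explicit threshold on the embedding dimension, and negative beyond it. Both indices of the network are needed, since the answer is negative in every dimension $d\ge2$ for networks which are only dynamic or only multiplex. We also give an estimator of the sender and receiver positions which uses undirected data alone.

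\subsection{Background on graphs}

Consider directed graphs without loops on the nodes $[n]=\{1,\dots,n\}$, indexed by layers $k\in[K]$ and times $t\in[T]$, with adjacency matrices $\m A^{k,t}$. We condition on the latent positions throughout. Under the DMPRDPG, the off-diagonal entries are independent, with
\begin{equation}
\m A^{k,t}_{i,j}\sim\mathrm{Bernoulli}(\m P^{k,t}_{i,j}),\qquad \m P^{k,t}=\m X^k\m Y^{t\tr},\qquad \m X^k,\m Y^t\in\R^{n\times d}.
\label{eq:model}
\end{equation}
The doubly unfolded matrix $\m P\in\R^{nK\times nT}$ has $(k,t)$ block $\m P^{k,t}$, and we take $d=\rank(\m P)$. The DUASE of an $nK\times nT$ matrix is the pair $(\m U\m D^{1/2},\m V\m D^{1/2})$, where $\m U\m D\m V^\tr$ is its singular value decomposition truncated at rank $d$.

\subsection{Notation}

\paragraph{Matrices.} Superscripts denote blocks. Vertical and horizontal stacking are written $[\m M^1\mid\cdots\mid\m M^K]$ and $[\m M^1,\dots,\m M^K]$. The column space of $\m M$ is $\col(\m M)$. The spectral norm, the Frobenius norm and the largest Euclidean row norm are $\norm{\cdot}$, $\frob{\cdot}$ and $\tti{\cdot}$. If $\m C$ is a $K\times T$ array of blocks $\m C^{k,t}$ of equal size, its \emph{partial transpose} $\m C^\Gamma$ has $(k,t)$ block $(\m C^{k,t})^\tr$. For square blocks, we define the \emph{symmetrisation}
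\[
\pi(\m C)=\m C+\m C^\Gamma .
\]
The kernel of $\pi$ consists of the matrices whose blocks are all skew-symmetric.

\paragraph{Asymptotic notation.} We write $\xi_n=\Op(f_n)$ if, for each $\gamma>0$, there is a constant $C_\gamma$ such that $\mathbb P(|\xi_n|>C_\gamma f_n)\le n^{-\gamma}$ for all large $n$.

\paragraph{Generic properties.} The real $m_1\times m_2$ matrices of rank $d$ form a manifold $\Man_d$ of dimension $m_1m_2-(m_1-d)(m_2-d)$. For matrices $\m M$ and $\m N$ of full column rank, let
\[
\Tan(\m M,\m N)=\{\m M\m G^\tr+\m H\m N^\tr\},
\]
where $\m G$ and $\m H$ range over all matrices of compatible size. If both $\m M$ and $\m N$ have $d$ columns, this is the tangent space to $\Man_d$ at $\m M\m N^\tr$. A property holds for \emph{almost every} element of $\Man_d$ if it holds at $\m M\m N^\tr$ for Lebesgue-almost every $(\m M,\m N)$.

\subsection{Summary}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:model} defines the observation schemes and the estimator. The threshold and the error bounds are stated in Section~\ref{sec:results}, and Section~\ref{sec:tasks} draws consequences for individual ties and for blockmodels. The proofs are in the supplementary material.

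\section{Background}
\label{sec:background}

DUASE extends the unfolded embedding of \citet{Jones21}. Its theory has since been developed for tests between layers \citep{Baum25} and for continuous-time data \citep{Corneck26}. To accommodate undirected graphs, \citet{Baum24} require every $\m P^{k,t}$ to be symmetric, with all $\m X^k$ and $\m Y^t$ sharing one column space, as in the common subspace model of \citet{Arroyo21}. That formulation has no hidden direction to recover. \citet{Rozenas19} fit a directed latent space model with covariates to a single symmetric network, and demonstrate parameter recovery by simulation. We are not aware of earlier identifiability results for the DMPRDPG with erased directions.

Algebraically, the task is to recover a low-rank matrix from the linear measurements $\pi$. When measurements are chosen generically, one more than the number of parameters suffices for almost every matrix \citep{Eldar12,Rong21,Gesmundo25}. These theorems do not cover a prescribed map such as $\pi$, and the parameter count does give the wrong answer when $K=1$. One could instead view $\m P+\m P^\Gamma$ as a sum of two tensors with different low-rank unfoldings. \citet{Li20} separate two such components by convex optimisation, provided that changing the unfolding multiplies the spectral norm of every tangent vector by less than $1/4$. Here some tangent vectors of rank one have ratio at least $\min(K,T)^{-1/2}$, so this condition fails whenever $\min(K,T)\le16$.

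The closest precedent for our main technical step comes from quantum satisfiability. In that language, we study four generic constraints on a cycle of four vector spaces, and our parameter count corresponds to Shearer's bound \citep{Sattath16}. \citet{He19} prove that this bound is tight when all the spaces may be chosen sufficiently large. In our problem, two of the spaces have prescribed dimensions $K$ and $T$, which may be as small as $2$, and the other two are tied together by symmetrisation. Propositions~\ref{prop:circle} and~\ref{prop:absorb} deal with these two obstacles.

We borrow three ideas. Specialising generic data to direct sums is a standard method for secant varieties \citep{Abo09}, and a similar device appears in \citet{He19}. Proposition~\ref{prop:bridge} is contained in \citet[Corollary~1.2]{Gesmundo24}; we include a short direct proof. Finally, passing from local uniqueness in dimension $d+1$ to global uniqueness in dimension $d$, as in Proposition~\ref{prop:global}, has analogues in rigidity theory \citep{Jordan17} and tensor decomposition \citep{Casarotti23}.

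\section{Dynamic multiplex random dot product graphs with erased directions}
\label{sec:model}

\subsection{Model}

There are two usual ways to make a directed graph undirected.

\begin{definition}[DMPRDPG with erased directions]
Let the matrices $\m A^{k,t}$ follow \eqref{eq:model}. In the \emph{count scheme}, we observe $\tilde{\m A}^{k,t}_{i,j}=\m A^{k,t}_{i,j}+\m A^{k,t}_{j,i}$. In the \emph{binary scheme}, we observe $\tilde{\m A}^{k,t}_{i,j}=\max(\m A^{k,t}_{i,j},\m A^{k,t}_{j,i})$.
\end{definition}

Put $\theta=0$ in the count scheme and $\theta=1$ in the binary scheme. For $i\ne j$,
\begin{equation}
\mathbb E\,\tilde{\m A}^{k,t}_{i,j}=\m P^{k,t}_{i,j}+\m P^{k,t}_{j,i}-\theta\,\m P^{k,t}_{i,j}\m P^{k,t}_{j,i}.
\label{eq:mean}
\end{equation}
The data therefore estimate $\pi(\m P)$, up to a term of lower order in sparse graphs.

Whether $\pi(\m P)$ determines $\m P$ depends on the linear relations between the latent positions. We write
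\[
\m X^k=\rho_n^{1/2}\m Z\m M^k,\qquad \m Y^t=\rho_n^{1/2}\m Z\m N^t,
\]
where $\rho_n\in(0,1]$ is a sparsity factor, $\m Z\in\R^{n\times r}$ holds $r$ linearly independent node \emph{features}, and $\m M^k,\m N^t\in\R^{r\times d}$. Every DMPRDPG has such a representation, and the features are not observed. With $\m M=[\m M^1\mid\cdots\mid\m M^K]$ and $\m N=[\m N^1\mid\cdots\mid\m N^T]$, we call
\[
\m B=\m M\m N^\tr\in\R^{rK\times rT}
\]
the \emph{core}. It has rank $d\le r\min(K,T)$, and $\m P^{k,t}=\rho_n\m Z\m B^{k,t}\m Z^\tr$. In a blockmodel, $\m Z$ is the membership matrix and $\m B$ collects the connection probabilities.

\begin{definition}[Orientable core]
\label{def:orientable}
A core $\m B=\m M\m N^\tr$ of rank $d$ is \emph{orientable} if
\begin{enumerate}[label=(\alph*),nosep]
\item no other matrix of rank at most $d$ has symmetrisation $\pi(\m B)$, and
\item $\pi$ is injective on $\Tan(\m M,\m N)$.
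\end{enumerate}
\end{definition}

Condition (a) is identifiability, and (b) makes it stable under noise. Both are unaffected by an invertible linear change of features. Directions are always understood under the convention in \eqref{eq:model} that layers act on senders. The opposite convention would reverse all edges at once.

\subsection{Oriented doubly unfolded adjacency spectral embedding}

The estimator first compresses the undirected graphs to $r\times r$ matrices, in the manner of \citet{Jones21} and \citet{Arroyo21}, and then undoes the symmetrisation.

\begin{definition}[Oriented DUASE]
Let $\hat{\m U}\in\R^{n\times r}$ contain the $r$ leading left singular vectors of $[\tilde{\m A}^{1,1},\dots,\tilde{\m A}^{K,T}]\in\R^{n\times nKT}$, and let $\hat{\m S}$ have blocks $\hat{\m U}^\tr\tilde{\m A}^{k,t}\hat{\m U}$. Choose
\begin{equation}
\hat{\m C}\in\arg\min\big\{\frob{\pi(\m C)-\hat{\m S}}:\ \rank(\m C)\le d,\ \frob{\m C}\le\frob{\hat{\m S}}\big\},
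\label{eq:ls}
\end{equation}
and let $\hat{\m P}$ have blocks $\hat{\m U}\hat{\m C}^{k,t}\hat{\m U}^\tr$. The \emph{oriented DUASE} $(\hat{\m X},\hat{\m Y})$ is the DUASE of $\hat{\m P}$.
\end{definition}

The only inputs besides the data are $r$ and $d$. Problem \eqref{eq:ls} is not convex, but its size does not depend on $n$.

\subsection{Key assumptions and sparsity}

The following conditions are used for estimation. They play no part in the identifiability threshold.

\begin{assumption}
\label{ass:core}
The quantities $K,T,r,d,\m M,\m N$ do not depend on $n$, and $[\m M^1,\dots,\m M^K,\m N^1,\dots,\m N^T]$ has rank $r$.
\end{assumption}

The rank condition says that no feature is redundant. If it fails, let the columns of $\m J$ be a basis for the column space of this matrix, and replace $\m Z$ by $\m Z\m J$. Orientability is preserved, because a violation of (a) or (b) for the reduced core lifts to the original one through $\m C^{k,t}\mapsto\m J\m C^{k,t}\m J^\tr$.

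\begin{assumption}
\label{ass:features}
The rows of $\m Z$ are bounded, and the eigenvalues of $\m Z^\tr\m Z/n$ are bounded away from zero, uniformly in $n$.
\end{assumption}

\begin{assumption}
\label{ass:sparse}
We have $n\rho_n/\log n\to\infty$. In the binary scheme, we also have $\rho_n\to0$.
\end{assumption}

\section{Theoretical results}
\label{sec:results}

Our main result locates the largest dimension at which directions can be recovered. Define
\[
\delta=\delta(K,T)=\frac{K+T-\sqrt{K^2+T^2}}{2}.
\]

\begin{theorem}[Threshold for recovering directions]
\label{thm:threshold}
Let $K,T\ge2$. There is a constant $c=c(K,T)$ such that the following hold for all $r\ge1$ and $1\le d\le r\min(K,T)$.
\begin{enumerate}[label=\roman*.]
\item If $d\le\delta r-cr^{3/5}$, then almost every core of rank $d$ is orientable. When $K^2+T^2$ is a perfect square, $d\le\delta r-c$ suffices.
\item Almost every core of rank $d$ is also orientable whenever
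\[
\left\lceil\frac{d+1}{\lfloor K/2\rfloor}\right\rceil+\left\lceil\frac{d+1}{\lfloor T/2\rfloor}\right\rceil\le r.
\]
\item If $d\ge\delta r+\min(K,T)$, then no core of rank $d$ is orientable, and almost every one shares its symmetrisation with a continuum of cores of rank $d$.
\end{enumerate}
In contrast, if $\min(K,T)=1$, then no core of rank $d\ge2$ is orientable, whatever the value of $r$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Part iii is a parameter count. The substance of the theorem is part i, which shows that this count is asymptotically correct as soon as there are two layers and two time points. Part ii is meant for small $r$. For even $K$ and $T$, its slope $KT/\{2(K+T)\}$ exceeds $0.85\,\delta$.

The role of the two indices is easiest to see when $r=(K+T)d$ and Assumption~\ref{ass:core} holds. This is the case if the $K+T$ positions of each node are drawn from a joint density. The column space of $\pi(\m B)^{k,t}$ is then $\col(\m M^k)\oplus\col(\m N^t)$. Intersecting these spaces over time isolates $\col(\m M^k)$, and intersecting over layers isolates $\col(\m N^t)$. Projecting the columns of $\pi(\m B)^{k,t}$ onto the first space along the second returns $\m B^{k,t}$. All such cores are related by changes of features, so part ii shows that every one of them is orientable. This argument breaks down for smaller $r$. If $r\le2d$, all the column spaces are generically equal to $\R^r$, yet Theorem~\ref{thm:threshold} allows $d$ to be much larger than $r$.

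The proof of part i has three steps. We first study pairs of unrelated models, and show that their tangent spaces remain disjoint after one of them is partially transposed. The extremal sizes at which this happens are given by Pythagorean triples. We then assemble many such models into one which satisfies condition (b), at the cost of a few extra features. Lastly, we show that (b) in rank $d+1$ implies (a) almost everywhere in rank $d$.

The second result shows that orientable models can be estimated.

\begin{theorem}[Error bounds for oriented DUASE]
\label{thm:rate}
Suppose that Assumptions~\ref{ass:core}--\ref{ass:sparse} hold and that the core is orientable. Put
\[
\eta_n=\frac{\log^{1/2}(n)}{\rho_n^{1/2}n^{1/2}}+\theta\rho_n .
\]
Then $\frob{\hat{\m P}-\m P}/\frob{\m P}=\Op(\eta_n)$. Moreover, there are invertible $d\times d$ matrices $\m W=\m W_n$ such that, for all $k$ and $t$,
\[
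\tti{\hat{\m X}^k\m W^{-1}-\m X^k}=\Op(\eta_n),\qquad \tti{\hat{\m Y}^t\m W^{\tr}-\m Y^t}=\Op(\eta_n).
\]
The bounds hold uniformly over the valid parameters in a neighbourhood of $(\m M,\m N)$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. In the count scheme, the row-wise bound is the one that \citet[Theorem~1]{Baum24} obtain, for fixed $K$ and $T$, with all directions observed. The binary scheme adds the term $\rho_n$, which comes from reciprocated edges.

\section{Subsequent inference tasks}
\label{sec:tasks}

\subsection{Orienting individual ties}

Suppose that exactly one of the edges $i\to j$ and $j\to i$ is present in graph $(k,t)$. The first is the more probable exactly when $\m P^{k,t}_{i,j}>\m P^{k,t}_{j,i}$, so the Bayes rule compares these two numbers. Theorem~\ref{thm:rate} bounds all entries of $\hat{\m P}-\m P$ by $\Op(\rho_n^{1/2}\eta_n+\eta_n^2)$, which is $o(\rho_n)$ if $n\rho_n^2/\log n\to\infty$. In that regime, fix $\varepsilon>0$. With probability tending to one, the rule based on $\hat{\m P}$ agrees with the Bayes rule on all pairs satisfying $|\m P^{k,t}_{i,j}-\m P^{k,t}_{j,i}|\ge\varepsilon\rho_n$, although no direction has been observed.

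\subsection{Estimation under the stochastic blockmodel}

Let $\m Z$ be the membership matrix of $r$ communities, shared by all layers and time points. Below the threshold, Theorems~\ref{thm:threshold} and~\ref{thm:rate} give consistent estimation of the directed connection probabilities for almost every core. Above it, even the whole distribution of the binary data is insufficient.

\begin{theorem}[Impossibility above the threshold]
\label{thm:lower}
Consider the binary scheme, with a membership matrix $\m Z$ satisfying Assumption~\ref{ass:features} and with $d\ge\delta r+\min(K,T)$. Let $\mathcal N\subset\Man_d$ be any non-empty relatively open set of cores with entries in $(0,1)$. There is $\varepsilon>0$ such that, for every $n$, every $\rho_n\in(0,1]$ and every estimator $\check{\m P}$,
\[
\sup_{\m B\in\mathcal N}\mathbb P_{\m B}\big(\frob{\check{\m P}-\m P}\ge\varepsilon\frob{\m P}\big)\ge\tfrac12 .
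\]
This holds even if $\m Z$ and $\rho_n$ are known.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. As an illustration, take the embedding dimension equal to the number of communities. For $K,T\ge2$, the inequality $\delta>1$ is equivalent to $(K-2)(T-2)>2$. With many communities, directions can therefore be recovered from four layers and four time points, or from three layers and five time points. They cannot be recovered from three layers and three time points, or from two layers and any fixed number of time points.

\section{Conclusion and discussion}

The low rank of the doubly unfolded probability matrix carries enough information to restore erased edge directions, and the critical ratio $d/r$ is $\delta(K,T)$. Several questions remain open. The transition is located within a window of bounded width when $K^2+T^2$ is a square, but only within $O(r^{3/5})$ otherwise. We have no algorithm for \eqref{eq:ls} that is guaranteed to run in time polynomial in $r$ near the threshold. Our error bounds keep $K$ and $T$ fixed. Finally, Theorem~\ref{thm:lower} concerns binary data. Edge counts also reveal which ties are reciprocated, and this extra information could help beyond the threshold.

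\appendix
\begin{center}
{\LARGE\textbf{SUPPLEMENTARY MATERIAL}}
\end{center}

We use the following standard facts about semialgebraic sets \citep{Bochnak98}. Semialgebraic maps do not increase dimension, and injective ones preserve it. A discrete semialgebraic set is finite. A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic map on a manifold is continuously differentiable outside a set of lower dimension.

\section{Intermediate results and proofs}

We begin by reducing orientability to the construction of a single example.

\begin{proposition}[From local to global uniqueness]
\label{prop:global}
Let $d\ge1$. If $\pi$ is injective on the tangent space at some point of $\Man_{d+1}$, then almost every element of $\Man_d$ is orientable.
\end{proposition}

\begin{proof}
Let $D=\dim\Man_{d+1}$. For $\m M,\m N$ with $d+1$ columns, the linear map $(\m G,\m H)\mapsto\pi(\m M\m G^\tr+\m H\m N^\tr)$ has rank at most $D$. Equality holds at one pair, and hence outside a proper algebraic set. Deleting the last columns of $\m M$ and $\m N$ shrinks $\Tan(\m M,\m N)$, so the same argument gives condition (b) almost everywhere in $\Man_d$.

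Let $\mathcal B$ consist of the matrices of rank at most $d$ and the points of $\Man_{d+1}$ where $\pi$ is not an immersion. Both $\mathcal B$ and $\pi(\mathcal B)$ have dimension less than $D$. Since $\pi$ is locally injective on $\Man_{d+1}\setminus\mathcal B$, almost every $\m Q\in\Man_{d+1}$ satisfies $\pi(\m Q)\notin\pi(\mathcal B)$. For such $\m Q$, the fibre
\[
\mathcal F(\m Q)=\{\m Q':\rank(\m Q')\le d+1,\ \pi(\m Q')=\pi(\m Q)\}
\]
is discrete, and therefore finite.

Suppose that (a) fails on a set of positive measure. This set is semialgebraic. Hence there are a non-empty connected open set $\mathcal O\subset\Man_d$ and a continuously differentiable map $\Om:\mathcal O\to\ker\pi\setminus\{\m 0\}$ with $\rank\{\m B+\Om(\m B)\}\le d$ on $\mathcal O$.

For almost every $(\m M,\m N,\bm x,\bm y)$ with $\m B=\m M\m N^\tr\in\mathcal O$, the matrix $\m Q=\m B+\bm x\bm y^\tr$ has a finite fibre. Fix $\bm g\in\R^d$ and put $\m B_s=(\m M+s\bm x\bm g^\tr)\m N^\tr$ for small $s$. The difference $\m Q-\m B_s=\bm x(\bm y-s\m N\bm g)^\tr$ has rank at most one, so $\m Q+\Om(\m B_s)\in\mathcal F(\m Q)$. Thus $\Om(\m B_s)$ is constant in $s$, and the derivative of $\Om$ at $\m B$ vanishes in the direction $\bm x(\m N\bm g)^\tr$. In the same way, it vanishes in the direction $(\m M\bm g)\bm y^\tr$. By continuity, this holds for all $\m B\in\mathcal O$ and all $\bm x,\bm y,\bm g$. These directions span the tangent space, so $\Om$ equals a constant $\Om_0\ne\m 0$.

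The minors of order $d+1$ of $\m M\m N^\tr+\Om_0$ now vanish on an open set of pairs $(\m M,\m N)$, and hence identically. However, a non-zero matrix can always be brought to rank at least $d+1$ by adding a matrix of rank at most $d$. This is a contradiction.
\end{proof}

The example will be assembled from smaller pieces. A \emph{frame} of size $(r,a,b)$ is a pair $E=(\m M,\m N)$, where $\m M\in\R^{rK\times a}$ and $\m N\in\R^{rT\times b}$ have full column rank. We allow $a=0$ and $b=0$. The frame is \emph{rigid} if $\Tan(\m M,\m N)\cap\ker\pi=\{\m 0\}$. Two frames $E=(\m M,\m N)$ and $E'=(\m M',\m N')$, possibly of different sizes, are \emph{separated} if
\begin{equation}
\Tan(\m M,\m N')\cap\Tan(\m M',\m N)^\Gamma=\{\m 0\}.
\label{eq:sep}
\end{equation}
The elements of the two spaces in \eqref{eq:sep} have blocks of the forms
\begin{equation}
\m M^k\m G^{t\tr}+\m H^k\m N'^{t\tr}\qquad\text{and}\qquad \m G'^t\m M'^{k\tr}+\m N^t\m H'^{k\tr},
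\label{eq:blocks}
\end{equation}
respectively. Separation is a symmetric relation. Rigidity and separation are preserved when columns are deleted. Since ordinary transposition commutes with $\Gamma$, they are also preserved when the roles of $(K,\m M)$ and $(T,\m N)$ are exchanged. The \emph{direct sum} $E_1\oplus E_2$ is the frame with blocks $\diag(\m M_1^k,\m M_2^k)$ and $\diag(\m N_1^t,\m N_2^t)$.

A \emph{type} is a non-zero triple $\gamma=(x,y,z)$ of non-negative integers. A frame has type $\gamma$ if its size is
\[
(r,a,b)=(x+y+z,\ Kx,\ Ty).
\]
We write $\gamma\perp\gamma'$ if there are separated frames of types $\gamma$ and $\gamma'$. These coordinates are chosen because the ambient dimension in \eqref{eq:sep}, minus the dimensions of the two subspaces, equals $KT(zz'-xx'-yy')$. The relation $\gamma\perp\gamma$ therefore requires $x^2+y^2\le z^2$. Our aim is to attain equality.

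\begin{proposition}[Additivity]
\label{prop:add}
If one pair of frames of given sizes is separated, then so is almost every pair of those sizes. If $\gamma_1\perp\gamma'$ and $\gamma_2\perp\gamma'$, then $\gamma_1+\gamma_2\perp\gamma'$.
\end{proposition}

\begin{proof}
The dimensions of the two spaces in \eqref{eq:sep} depend only on the sizes. Separation means that the sum of the two expressions in \eqref{eq:blocks}, viewed as a linear function of $(\m G,\m H,\m G',\m H')$, has rank at least the sum of those dimensions. This is the non-vanishing of some minor, which is a polynomial in the frames. The first claim follows.

We can therefore choose a single frame $E'$ of type $\gamma'$ which is separated from frames $E_1$ and $E_2$ of types $\gamma_1$ and $\gamma_2$. For $E=E_1\oplus E_2$, split the rows of each block in \eqref{eq:blocks} into two groups. The $i$-th group has the form \eqref{eq:blocks} for the pair $(E_i,E')$. Any element of the intersection \eqref{eq:sep} thus vanishes on both groups.
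\end{proof}

To obtain initial examples, let $w(r,a)$ be the least $w$ for which there are matrices $\m M^k,\m L^k\in\R^{r\times a}$ making
\begin{equation}
\R^{a\times r}\to\R^{r\times a},\qquad \m G\mapsto\sum_{k=1}^w\m M^k\m G\m L^k
\label{eq:bridge}
\end{equation}
a bijection. The following bounds are known \citep{Gesmundo24}. The proof below is a discrete form of the classical three-piece dissection of one rectangle into another.

\begin{proposition}
\label{prop:bridge}
If $|a-r|\le1$, then $w(r,a)\le2$. If $K\ge3$ and $1/2\le a/r\le K-1$, then $w(r,a)\le K$.
\end{proposition}

\begin{proof}
Taking adjoints gives $w(r,a)=w(a,r)$. Also $w(r,a+r)\le w(r,a)+1$, since one more term can copy the additional $r\times r$ block of the input to the additional block of the output. It therefore suffices to treat $r\le a\le2r$ with three terms, and with two terms if $a\le r+1$.

Number rows and columns from zero. Let $\m K_e\in\R^{r\times a}$ have ones in the positions $(i,i+e)$ and zeros elsewhere, and put $\Phi_e(\m G)=\m K_e\m G\m K_e$. The $(i,j)$ entry of $\Phi_e(\m G)$ is $\m G_{i+e,j-e}$, read as zero if an index is out of range. Each $\Phi_e$ therefore maps the antidiagonal $i+j=s$ of the input to the same antidiagonal of the output. We describe antidiagonals by their row indices.
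\begin{itemize}[nosep]
\item If $s\le r-1$, both index sets are $\{0,\dots,s\}$, and $\Phi_0$ is a bijection.
\item If $s\ge a-1$, they are $\{s-r+1,\dots,a-1\}$ and $\{s-a+1,\dots,r-1\}$, and $\Phi_{a-r}$ is a bijection.
\item If $r\le s\le a-2$, they are $\{s-r+1,\dots,s\}$ and $\{0,\dots,r-1\}$. The map $\Phi_0+\Phi_r$ reduces the index modulo $r$, and is a bijection.
\end{itemize}
On each antidiagonal, the determinant of $\lambda_1\Phi_0+\lambda_2\Phi_{a-r}+\lambda_3\Phi_r$ is thus a non-zero polynomial in the coefficients. Some choice of coefficients makes all these determinants non-zero. If $a\le r+1$, the third case does not occur and we may take $\lambda_3=0$.
\end{proof}

For $K\ge3$, call a pair of positive integers $(x,z)$ \emph{$K$-admissible} if $\max(x/z,z/x)\le2K-1$. The $2$-admissible pairs are defined to be $(1,1)$, $(1,2)$ and $(2,1)$.

\begin{proposition}[Initial separated pairs]
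\label{prop:seeds}
Let $j\ge1$ and $l\ge0$ be integers. Then
\begin{align*}
(x,0,z)&\perp(jz,l,jx)&&\text{if $(x,z)$ is $K$-admissible,}\\
(0,y,z)&\perp(l,jz,jy)&&\text{if $(y,z)$ is $T$-admissible.}
\end{align*}
\end{proposition}

\begin{proof}
By exchanging $K$ and $T$, it suffices to prove the first line. We have $(x,0,z)\perp(0,1,0)$, because the second space in \eqref{eq:sep} is then zero. By Proposition~\ref{prop:add}, it remains to show that $(x,0,z)\perp(z,0,x)$, and we may assume $x\le z$.

Put $r=x+z$ and $a=Kx$. If $K\ge3$, then $1/2\le a/r\le K/2$. If $K=2$, then $(r,a)$ is $(2,2)$ or $(3,2)$. In both cases, Proposition~\ref{prop:bridge} provides a bijection \eqref{eq:bridge} with $K$ terms, some of which may be zero. Injectivity forces the stacked matrix $\m M$ to have rank $a$, and surjectivity does the same for the stacked matrix $\m L$. Let the $rK-a=Kz$ columns of $\m M'$ be a basis of $\col(\m L)^\perp$, and let $\m N$ and $\m N'$ have no columns.

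An element of the intersection \eqref{eq:sep} has blocks $\m M^k\m G^{t\tr}=\m G'^t\m M'^{k\tr}$. Multiplying by $\m L^k$ and summing over $k$ gives $\sum_k\m M^k\m G^{t\tr}\m L^k=\m G'^t\m M'^\tr\m L=\m 0$. Hence $\m G^t=\m 0$ for every $t$.
\end{proof}

\begin{proposition}[Pythagorean types]
\label{prop:circle}
Let $2\le K\le T$, and let $p,q$ be positive integers with $1/(2T-1)\le p/q\le1/2$. Put
\[
\gamma=(q^2-p^2,\ 2pq,\ q^2+p^2).
\]
Then $2q\gamma\perp2q\gamma$.
\end{proposition}

\begin{proof}
We use additivity in both arguments throughout. Write $\alpha=(q,p,q)$.

\emph{Case 1: $T\ge3$.} The pairs $(q,p)$ and $(q^2+p^2,2pq)$ are $T$-admissible, because $1\le(q^2+p^2)/(2pq)\le q/p\le2T-1$. Proposition~\ref{prop:seeds} gives
\[
(1,0,1)\perp\alpha,\qquad(0,q,p)\perp\alpha,\qquad(0,q^2+p^2,2pq)\perp\gamma.
\]
Since $\gamma=(q^2-p^2)(1,0,1)+2p\,(0,q,p)$, the first two relations give $\gamma\perp\alpha$. Since
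\[
q\gamma=(q^2-p^2)\,\alpha+p\,(0,q^2+p^2,2pq),
\]
we obtain $q\gamma\perp\gamma$, and the claim follows.

\emph{Case 2: $K=T=2$.} Here the relation $\perp$ is preserved by exchanging the first two coordinates of both types. We first prove that, for all positive integers $p,q$,
\begin{equation}
\alpha=(q,p,q)\ \perp\ \beta=(p,q,2p)\qquad\text{whenever }1/3\le p/q\le1.
\label{eq:euclid}
\end{equation}
If $p=q$, then $\beta=p(1,0,1)+p(0,1,1)$. If $2p=q$, then $\beta=p(1,0,1)+p(0,2,1)$. In these two cases, \eqref{eq:euclid} follows from Proposition~\ref{prop:seeds}.

Otherwise we use induction on $p+q$. Define $(p',q')$ by the table below, and put $\alpha'=(p',q',q')$ and $\beta'=(q',p',2p')$.
\begin{center}
\begin{tabular}{llll}
\toprule
Range & $(p',q')$ & $\alpha$ equals & $\beta$ equals\\
\midrule
$1/3\le p/q<1/2$ & $(p,\,4p-q)$ & $\beta'+(q-2p)(2,0,1)$ & $\alpha'+(q-2p)(0,2,1)$\\
$1/2<p/q\le2/3$ & $(q-p,\,q)$ & $\beta'+(2p-q)(0,1,1)$ & $\alpha'+(2p-q)(1,0,1)$\\
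$2/3<p/q<1$ & $(2p-q,\,p)$ & $\alpha'+(q-p)(2,0,1)$ & $\beta'+2(q-p)(0,1,1)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $1/3\le p'/q'\le1$ and $p'+q'<p+q$. The induction hypothesis and an exchange of coordinates give $\alpha'\perp\beta'$. Proposition~\ref{prop:seeds} gives
\[
(1,0,1)\perp\alpha,\qquad(2,0,1)\perp\beta,\qquad(0,1,1)\perp\alpha',\qquad(0,2,1)\perp\beta'.
\]
One application of additivity yields $\beta\perp\beta'$ in the first row, $\alpha\perp\alpha'$ in the second, and $\beta\perp\alpha'$ in the third. A second application yields $\alpha\perp\beta$ in each row. This proves \eqref{eq:euclid}.

Now let $1/3\le p/q\le1/2$. Since $\gamma=(q^2-3p^2)(1,0,1)+2p\beta$, we have $\gamma\perp\alpha$. The pair $(q-p,q+p)$ also has ratio in $[1/3,1/2]$. Applying the last relation to this pair and exchanging coordinates gives $2\gamma\perp\zeta$, where $\zeta=(q-p,q+p,q+p)$. Finally, $\gamma=(q-p)\alpha+p\zeta$, so $\gamma\perp2\gamma$, and the claim follows.
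\end{proof}

Separation concerns two different frames, whereas rigidity compares a frame with itself. The next two propositions connect the two notions.

\begin{proposition}
\label{prop:node}
Let $(\m M,\m N)$ have size $(r,a,b)$ and be separated from a frame $(\m M',\m N')$ of size $(r',a',b')$, with $a',b'\ge1$. Let $\mathcal C$ be the space of arrays $(\m M^k\bm g_t+\m N^t\bm h_k)_{k,t}$, where $\bm g_t\in\R^a$ and $\bm h_k\in\R^b$.
\begin{enumerate}[label=\roman*.,nosep]
\item Such an array is zero only if all $\bm g_t$ and $\bm h_k$ are zero.
\item If $\bm x\in\R^{rK}$ satisfies $(c_t\bm x^k)_{k,t}\in\mathcal C$ for all $\bm c\in\R^T$, then $\bm x\in\col(\m M)$. If $\bm y\in\R^{rT}$ satisfies $(c_k\bm y^t)_{k,t}\in\mathcal C$ for all $\bm c\in\R^K$, then $\bm y\in\col(\m N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part i, take a non-zero $\bm v\in\R^{r'}$. By \eqref{eq:blocks}, the matrix with blocks $\m M^k\bm g_t\bm v^\tr=-\m N^t\bm h_k\bm v^\tr$ lies in both spaces in \eqref{eq:sep}, so it is zero. Thus $\m M\bm g_t=\bm 0$ and $\m N\bm h_k=\bm 0$, and both matrices have full column rank.

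For part ii, let $\bm u$ be a column of $\m N'$, with blocks $\bm u^t\in\R^{r'}$. Applying the hypothesis with $c_t=u^t_j$ for each $j\in[r']$ gives matrices $\m G^t$ and $\m H^k$ such that
\[
\bm x^k\bm u^{t\tr}-\m M^k\m G^{t\tr}=\m N^t\m H^{k\tr}\qquad\text{for all }k,t.
\]
The left side belongs to the first space in \eqref{eq:sep}, and the right side to the second. Both vanish, so $\bm x\bm u^\tr=\m M\m G^\tr$ and $\bm x\in\col(\m M)$. The statement about $\bm y$ follows by exchanging $K$ and $T$.
\end{proof}

\begin{proposition}[Construction of rigid frames]
\label{prop:absorb}
Suppose that two frames of size $(r_0,d_0,d_0)$ are separated, where $d_0\ge1$. For every $m\ge1$ and $r\ge mr_0+(K+T)d_0$, there is a rigid frame of size $(r,md_0,md_0)$.
\end{proposition}

The number $(K+T)d_0$ of additional features does not depend on $m$. This is why no constant factor is lost in the threshold.

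\begin{proof}
By Proposition~\ref{prop:add}, we can choose $m+1$ pairwise separated frames $(\m M_i,\m N_i)$ of size $(r_0,d_0,d_0)$. We use the first $m$, and Proposition~\ref{prop:node} applies to each of them. Choose matrices $\m J_1,\dots,\m J_{K+T}\in\R^{(r-mr_0)\times d_0}$ whose columns together are orthonormal, and set
\[
\m M^k=\begin{bmatrix}\diag(\m M_1^k,\dots,\m M_m^k)\\ [\m J_k,\dots,\m J_k]\end{bmatrix},\qquad
\m N^t=\begin{bmatrix}\diag(\m N_1^t,\dots,\m N_m^t)\\ [\m J_{K+t},\dots,\m J_{K+t}]\end{bmatrix}.
\]
Let $\Om=\m M\m G^\tr+\m H\m N^\tr$ have skew-symmetric blocks. We must show that $\Om=\m 0$. Label the groups of features by $1,\dots,m,*$ and the groups of columns by $1,\dots,m$, and use subscripts for the corresponding submatrices. For any square matrix $\m W$ of order $md_0$, the substitution
\begin{equation}
(\m G,\m H)\mapsto(\m G+\m N\m W^\tr,\ \m H-\m M\m W)
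\label{eq:gauge}
\end{equation}
leaves $\Om$ unchanged.

\emph{Step 1: the parts $(i,j)$ with $i\ne j$.} For distinct $i,j\in[m]$, the matrix $\Om_{ij}=\m M_i\m G_{ji}^\tr+\m H_{ij}\m N_j^\tr$ lies in $\Tan(\m M_i,\m N_j)$ and equals $-\Om_{ji}^\Gamma$. By separation, it is zero. Since $\m M_i$ and $\m N_j$ have full column rank, it follows that $\m H_{ij}=\m M_i\m W_{ij}$ and $\m G_{ji}=-\m N_j\m W_{ij}^\tr$ for some $\m W_{ij}$. After applying \eqref{eq:gauge}, we may assume that $\m G_{ij}=\m 0$ and $\m H_{ij}=\m 0$ for all distinct $i,j\in[m]$.

\emph{Step 2: the parts $(i,*)$.} The $(i,*)$ part of the equation $\Om^{k,t}+(\Om^{k,t})^\tr=\m 0$ now reads
\begin{equation}
\m M_i^k\m G_{*i}^{t\tr}+\m N_i^t\m H_{*i}^{k\tr}+\m H_{ii}^k\m J_{K+t}^\tr+\m G_{ii}^t\m J_k^\tr=\m 0.
\label{eq:cross}
\end{equation}
Multiply on the right by the vector $\sum_{s=1}^Tc_s\m J_{K+s}\bm g$, where $\bm c\in\R^T$ and $\bm g\in\R^{d_0}$. This shows that the array $(c_t\m H_{ii}^k\bm g)_{k,t}$ lies in the space $\mathcal C$ of the $i$-th frame. By Proposition~\ref{prop:node}.ii, $\col(\m H_{ii})\subseteq\col(\m M_i)$. Multiplying instead by $\sum_{s=1}^Kc_s\m J_s\bm g$ gives $\col(\m G_{ii})\subseteq\col(\m N_i)$.

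\emph{Step 3: the parts $(i,i)$.} By Step 2, $\Om_{ii}=\m M_i\m Q_i\m N_i^\tr$ for some $\m Q_i$. Skew-symmetry gives
\[
\m M_i^k(\m Q_i\m N_i^{t\tr})+\m N_i^t(\m Q_i^\tr\m M_i^{k\tr})=\m 0\qquad\text{for all }k,t.
\]
Proposition~\ref{prop:node}.i, applied to each column, yields $\m Q_i\m N_i^{t\tr}=\m 0$. Hence $\Om_{ii}=\m 0$. As in Step 1, a further substitution \eqref{eq:gauge}, now with block-diagonal $\m W$, makes all $\m G_{ii}$ and $\m H_{ii}$ zero. It preserves the normalisation of Step 1, so \eqref{eq:cross} still holds. Only its first two terms remain, and Proposition~\ref{prop:node}.i gives $\m G_{*i}=\m 0$ and $\m H_{*i}=\m 0$. Thus $\m G$ and $\m H$ vanish, and so does $\Om$.
\end{proof}

The last intermediate result records what orientability provides for estimation.

\begin{proposition}[Stability]
\label{prop:stable}
Let $\m B_0=\m M\m N^\tr$ be an orientable core of rank $d$.
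\begin{enumerate}[label=\roman*.,nosep]
\item For each $\Lambda>0$, there are a neighbourhood $\mathcal N$ of $\m B_0$ in $\Man_d$ and a constant $C$ such that $\frob{\m B'-\m B}\le C\frob{\pi(\m B'-\m B)}$ whenever $\m B\in\mathcal N$, $\rank(\m B')\le d$ and $\frob{\m B'}\le\Lambda$.
\item Under Assumption~\ref{ass:core}, the matrix $[\pi(\m B_0)^{1,1},\dots,\pi(\m B_0)^{K,T}]$ has rank $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
If part i fails, there are $\m B_j\to\m B_0$ in $\Man_d$ and bounded matrices $\m B_j'\ne\m B_j$ of rank at most $d$ such that $\frob{\pi(\m B_j'-\m B_j)}/\frob{\m B_j'-\m B_j}\to0$. Every limit point of $\m B_j'$ has symmetrisation $\pi(\m B_0)$, so $\m B_j'\to\m B_0$ by (a). Near $\m B_0$, the matrices of rank at most $d$ form the embedded manifold $\Man_d$. A subsequence of the normalised differences $(\m B_j'-\m B_j)/\frob{\m B_j'-\m B_j}$ therefore converges to a unit tangent vector in $\ker\pi$. This contradicts (b).

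For part ii, suppose that $\pi(\m B_0)^{k,t}\bm v=\bm 0$ for all $k,t$. Put $\bm z_{kt}=\m B_0^{k,t}\bm v=-(\m B_0^{k,t})^\tr\bm v$. For every $\bm u\in\R^r$, the blocks
\[
\bm z_{kt}\bm u^\tr-\bm u\bm z_{kt}^\tr=\m M^k(\m N^{t\tr}\bm v\bm u^\tr)+(\bm u\bm v^\tr\m M^k)\m N^{t\tr}
\]
define an element of $\Tan(\m M,\m N)\cap\ker\pi$, so they vanish. If $r\ge2$, this forces $\bm z_{kt}=\bm 0$. If $r=1$, the same follows from $\bm z_{kt}=-\bm z_{kt}$. Since $\m M$ and $\m N$ have full column rank, $\m N^{t\tr}\bm v=\bm 0$ and $\m M^{k\tr}\bm v=\bm 0$ for all $k,t$. Assumption~\ref{ass:core} gives $\bm v=\bm 0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\begin{proof}
By transposing the core if necessary, we may assume $K\le T$. Put $\kappa=\sqrt{K^2+T^2}$, so that
\begin{equation}
\delta=\frac{KT}{K+T+\kappa},\qquad K+T-2\delta=\kappa,\qquad 2(K-\delta)(T-\delta)=KT.
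\label{eq:delta}
\end{equation}

\emph{Part i.} Let $\tau_*=(\kappa-T)/K=K/(\kappa+T)$. Then
\[
\frac1{2T-1}<\frac{2}{(1+\sqrt2)T}\le\tau_*\le\sqrt2-1<\frac12 .
\]
Proposition~\ref{prop:circle} therefore applies to every fraction $\tau=p/q$ close enough to $\tau_*$. It gives separated frames of size $(r_0,a,b)$, where
\[
r_0=4q^2(q+p)\le8q^3,\qquad a=2Kq(q^2-p^2),\qquad b=4Tpq^2 .
\]
Deleting columns leaves separated frames of size $(r_0,d_0,d_0)$, with $d_0=\min(a,b)$. We have
\[
\frac{d_0}{r_0}=\min\left\{\frac{K(1-\tau)}2,\ \frac{T\tau}{1+\tau}\right\}\ge\delta-T|\tau-\tau_*|,
\]
because both terms in the minimum equal $\delta$ at $\tau_*$ and are $T$-Lipschitz on $[0,1]$.

Let $m=\lfloor\{r-(K+T)d_0\}/r_0\rfloor$. If $d+1\le md_0$, then Proposition~\ref{prop:absorb} and deletion of columns give a rigid frame of size $(r,d+1,d+1)$. By Proposition~\ref{prop:global}, almost every core of rank $d$ is then orientable. Since $d_0\le Kr_0$, this covers all
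\begin{equation}
1\le d\le\delta r-Tr\,|p/q-\tau_*|-Cq^3,
\label{eq:window}
\end{equation}
where $C$ depends only on $K$ and $T$.

If $\kappa$ is an integer, take $p/q=\tau_*$. Otherwise $\tau_*$ is a quadratic irrational, so its continued fraction has bounded partial quotients. Its convergents satisfy $|p/q-\tau_*|\le q^{-2}$, and successive denominators have bounded ratio. For large $r$, choose a convergent with $q$ within a constant factor of $r^{1/5}$. Both error terms in \eqref{eq:window} are then $O(r^{3/5})$. For the finitely many remaining values of $r$, the claim is vacuous once $c$ is large enough.

\emph{Part ii.} Write $r=r_1+r_2$, with $r_1\lfloor K/2\rfloor\ge d+1$ and $r_2\lfloor T/2\rfloor\ge d+1$. Take $r_1$ frames of size $(1,\lfloor K/2\rfloor,0)$ whose column spaces in $\R^K$ meet pairwise only in zero. Take $r_2$ frames of size $(1,0,\lfloor T/2\rfloor)$ with the same property in $\R^T$. For scalar blocks, $\Gamma$ is the identity, and \eqref{eq:blocks} shows that these $r$ frames are pairwise separated.

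Let $(\m M,\m N)$ be their direct sum, and let $\Om\in\Tan(\m M,\m N)\cap\ker\pi$. The parts $\Om_{ij}$ with $i\ne j$ vanish by separation, as in Step 1 of Proposition~\ref{prop:absorb}. The parts $\Om_{ii}$ consist of diagonal entries of skew-symmetric matrices, so they vanish too. The direct sum is thus rigid. Deleting columns and applying Proposition~\ref{prop:global} completes this part.

\emph{Part iii.} The range of $\pi$ has dimension $KTr(r+1)/2$. Put $e=d-\delta r$. Then $e\ge K$, and $e\le\kappa r/2$ because $d\le(K+T)r/2$. By \eqref{eq:delta} and $\kappa>T$,
\begin{equation}
\dim\Man_d-\frac{KTr(r+1)}2=e(\kappa r-e)-\frac{KTr}2\ge\frac r2\,(K\kappa-KT)>0.
\label{eq:count}
\end{equation}
Condition (b) therefore fails everywhere. The differential of $\pi$ on $\Man_d$ attains its largest rank on an open set of full measure. On that set, the constant rank theorem shows that the fibres have positive dimension.

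\emph{One layer.} If $K=1$, then $\m M\in\R^{r\times d}$ has rank $d$. For $d\ge2$, choose a non-zero skew-symmetric $\m W\in\R^{d\times d}$, and replace each $\m N^t$ by $\m N^t+\m M\m W$. Each block of the core changes by the non-zero skew-symmetric matrix $\m M\m W^\tr\m M^\tr$. The symmetrisation is unchanged and the rank is still at most $d$, so (a) fails.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\begin{proof}
Write $\rho=\rho_n$ and $\eta=\eta_n$, and note that $\eta\to0$. Put $\m F=(\m Z^\tr\m Z/n)^{1/2}$ and $\m U=n^{-1/2}\m Z\m F^{-1}$. Then $\m U$ has orthonormal columns, $\tti{\m U}=O(n^{-1/2})$, and both $\m F$ and $\m F^{-1}$ are bounded. Define $\m C^{k,t}=n\rho\,\m F\m B^{k,t}\m F$ and $\m S=\pi(\m C)$, so that $\m P^{k,t}=\m U\m C^{k,t}\m U^\tr$.

\emph{Step 1: the noise.} Decompose
\[
\tilde{\m A}^{k,t}=\m U\m S^{k,t}\m U^\tr+\m E^{k,t}+\m R^{k,t},\qquad \m E^{k,t}=\tilde{\m A}^{k,t}-\mathbb E\tilde{\m A}^{k,t}.
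\]
Let $\tilde{\m A}=\bm\Sigma+\m E+\m R$ denote the horizontal stack of these $KT$ equations. By \eqref{eq:mean}, each $\m R^{k,t}$ has diagonal entries $O(\rho)$ and other entries $O(\theta\rho^2)$. Hence $\norm{\m R}=O(\rho+\theta n\rho^2)$ and $\tti{\m R}=O(\rho+\theta n^{1/2}\rho^2)$.

The matrix Bernstein inequality \citep[Theorem~1.6.2]{Tropp15} states that a sum $\bm\Xi$ of independent centred symmetric $n\times n$ matrices, each of norm at most $L$, satisfies
\[
\mathbb P(\norm{\bm\Xi}\ge s)\le2n\exp\left\{-\frac{s^2/2}{\norm{\mathbb E\bm\Xi^2}+Ls/3}\right\}.
\]
It applies to $\m E^{k,t}$ with $L=2$ and $\norm{\mathbb E\bm\Xi^2}=O(n\rho)$. Thus $\norm{\m E}=\Op\{(n\rho\log n)^{1/2}\}$, and $\norm{\m E+\m R}=\Op(n\rho\eta)$.

\emph{Step 2: the features.} By Proposition~\ref{prop:stable}.ii, $\bm\Sigma$ has rank $r$, with non-zero singular values of order $n\rho$. Let $\m V$ contain its right singular vectors, and let $\hat{\m U}\hat{\m D}\hat{\m V}^\tr$ be the singular value decomposition of $\tilde{\m A}$ truncated at rank $r$. Weyl's inequality gives $\norm{\hat{\m D}^{-1}}=\Op\{1/(n\rho)\}$. For some $r\times r$ matrix $\m L$,
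\begin{equation}
\hat{\m U}=\tilde{\m A}\hat{\m V}\hat{\m D}^{-1}=\m U\m L+(\m E+\m R)\hat{\m V}\hat{\m D}^{-1}.
\label{eq:power}
\end{equation}
The last term has norm $\Op(\eta)$, so the singular values of $\m L$ are within $\Op(\eta)$ of one. If $\m O$ is the orthogonal polar factor of $\m L$, then $\norm{\m L-\m O}$ and $\norm{\hat{\m U}-\m U\m O}$ are $\Op(\eta)$. The same argument for $\tilde{\m A}^\tr$ gives an orthogonal $\m O'$ with $\norm{\hat{\m V}-\m V\m O'}=\Op(\eta)$.

Each row of $\m E$ has independent bounded entries of variance $O(\rho)$. The scalar Hoeffding and Bernstein inequalities, with a union bound over rows, give $\tti{\m E\m V}=\Op(\log^{1/2}n)$ and $\tti{\m E}^2=\Op(n\rho)$. Therefore
\[
\tti{(\m E+\m R)\hat{\m V}}\le\tti{\m E\m V}+\tti{\m E}\norm{\hat{\m V}-\m V\m O'}+\tti{\m R}=\Op\{(n\rho)^{1/2}\eta\}.
\]
Define $\hat{\m Z}=n^{1/2}\hat{\m U}\m O^\tr\m F$. By \eqref{eq:power},
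\begin{equation}
\norm{\hat{\m Z}-\m Z}=\Op(n^{1/2}\eta),\qquad\tti{\hat{\m Z}-\m Z}=\Op(\rho^{-1/2}\eta).
\label{eq:Z}
\end{equation}

\emph{Step 3: the core.} Let $\m C_\circ$ have blocks $\m O^\tr\m C^{k,t}\m O$. Steps 1 and 2 give $\frob{\hat{\m S}-\pi(\m C_\circ)}=\Op(n\rho\eta)$. Since edge probabilities are non-negative,
\[
\frob{\pi(\m C_\circ)}^2=\frob{\m P+\m P^\Gamma}^2\ge2\frob{\m P}^2=2\frob{\m C_\circ}^2 .
\]
Moreover, $\frob{\m P}$ is of order $n\rho$. Hence $\m C_\circ$ is feasible in \eqref{eq:ls}, outside an event of probability smaller than any power of $n$. Optimality of $\hat{\m C}$ then gives $\frob{\pi(\hat{\m C}-\m C_\circ)}=\Op(n\rho\eta)$.

Define $\hat{\m B}^{k,t}=(n\rho)^{-1}\m F^{-1}\m O\hat{\m C}^{k,t}\m O^\tr\m F^{-1}$. This matrix has rank at most $d$, is bounded because $\frob{\hat{\m C}}\le\frob{\hat{\m S}}$, and satisfies $\frob{\pi(\hat{\m B}-\m B)}=\Op(\eta)$. Proposition~\ref{prop:stable}.i gives $\frob{\hat{\m B}-\m B}=\Op(\eta)$. Since $\hat{\m P}^{k,t}=\rho\hat{\m Z}\hat{\m B}^{k,t}\hat{\m Z}^\tr$, the Frobenius bound follows from \eqref{eq:Z}.

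\emph{Step 4: the latent positions.} Put $\hat{\m M}=\hat{\m B}\m N(\m N^\tr\m N)^{-1}$ and $\hat{\m N}=\hat{\m B}^\tr\hat{\m M}(\hat{\m M}^\tr\hat{\m M})^{-1}$. These matrices are within $\Op(\eta)$ of $\m M$ and $\m N$. Once the error is small, $\hat{\m M}$ has rank $d$ and spans $\col(\hat{\m B})$, so $\hat{\m B}=\hat{\m M}\hat{\m N}^\tr$. The blocks
\[
\bar{\m X}^k=\rho^{1/2}\hat{\m Z}\hat{\m M}^k,\qquad\bar{\m Y}^t=\rho^{1/2}\hat{\m Z}\hat{\m N}^t
\]
therefore give a rank-$d$ factorisation of $\hat{\m P}$. By \eqref{eq:Z}, both $\tti{\bar{\m X}^k-\m X^k}$ and $\tti{\bar{\m Y}^t-\m Y^t}$ are $\Op(\eta)$. The oriented DUASE is another rank-$d$ factorisation of $\hat{\m P}$, so $\hat{\m X}=\bar{\m X}\m W$ and $\hat{\m Y}\m W^\tr=\bar{\m Y}$ for some invertible $\m W$. This proves the row-wise bounds.

The constants depend on $(\m M,\m N)$ only through Proposition~\ref{prop:stable}.i and through the extreme singular values of $\m M$, $\m N$ and the matrix in Proposition~\ref{prop:stable}.ii. They are therefore uniform on a neighbourhood.
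\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
In the binary scheme, the observed ties are independent Bernoulli variables. By \eqref{eq:mean}, their joint law depends on $\m B$ only through the $D=KTr(r+1)/2$ numbers
\[
\rho_n(\m B^{k,t}_{g,h}+\m B^{k,t}_{h,g})-\rho_n^2\,\m B^{k,t}_{g,h}\m B^{k,t}_{h,g},\qquad 1\le g\le h\le r,
\]
which are continuous in $\m B$. By \eqref{eq:count}, $\dim\Man_d\ge D+1$. There is thus a continuous injection $\phi$ of the unit sphere $\mathbb S^D\subset\R^{D+1}$ into $\mathcal N$. By compactness, $\frob{\phi(\bm u)-\phi(-\bm u)}$ is bounded below by a positive constant.

The Borsuk--Ulam theorem states that every continuous map $\mathbb S^D\to\R^D$ takes equal values at some pair of antipodal points. For each $n$ and $\rho_n$, there are therefore cores $\phi(\bm u)$ and $\phi(-\bm u)$ which give the data the same law. By Assumption~\ref{ass:features}, their probability matrices satisfy $\frob{\m P-\m P'}\ge2\varepsilon_0n\rho_n$, for some $\varepsilon_0>0$ independent of $n$ and $\rho_n$. Any estimate is at distance at least $\varepsilon_0n\rho_n$ from one of these matrices. Under one of the two cores, the error is thus at least $\varepsilon_0n\rho_n$ with probability at least $1/2$. Both matrices have Frobenius norm at most $(KT)^{1/2}n\rho_n$, so we may take $\varepsilon=\varepsilon_0(KT)^{-1/2}$.
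\end{proof}

\end{document}
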